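# From σK to K^σ: how far temperature-dependent symmetric communication can outperform optimally tuned annealing

Claude

*Autonomous unpublished manuscript*

**Abstract** Stochastic continuation (SC) extends simulated annealing (SA) by letting the energy and the proposal mechanism, or communication, change with temperature. Robini and Reissman observed experimentally that it beats SA even after the communication of SA has been tuned. We determine how large this advantage can be when communication is symmetric and the energy stays within $O(1/\beta)$ of its target at inverse temperature $\beta$. Our benchmark is SA with the best symmetric communication matrix on the given graph of moves, the best monotone cooling sequence, and independent restarts. We first show that whatever SC finds with probability at least 1/2 in $\sigma$ constant-temperature stages of length $K$, the benchmark finds in $K^\sigma$ expected steps, up to a factor per stage that is polynomial in $\sigma$ and in the logarithm of the inverse least Gibbs probability. We then construct energies on the hypercube $\{0,1\}^n$ for which the exponent $\sigma$ is attained, by a scheme that only freezes one more bit at each stage. With a growing number of stages, this scheme finds the ground state in polynomial time, whereas every SA algorithm with symmetric single-flip proposals and monotone cooling needs $2^{\Omega(n)}$ steps from a uniform start.

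**Keywords** Simulated annealing · Stochastic continuation · Markov chains · Lower bounds · Hardy inequalities

## 1 Introduction

### 1.1 Background

An annealing algorithm proposes moves from a symmetric Markov matrix, called the communication matrix, and accepts them by the Metropolis rule at a decreasing temperature. Practitioners often vary the proposals as well, typically by shortening the moves as the system cools (see [6, 16]). Robini and Reissman [14] study this practice, together with temperature-dependent energies, under the name of stochastic continuation (SC). They prove that SC with $\sigma$ constant-temperature stages of length $K$ can approach the optimal convergence exponent of simulated annealing (SA).

Their experiments suggest more, since SC does better than SA even when the step length of SA is optimized for the instance. The convergence exponent cannot account for this: it depends on the limit communication matrix only through its support. We therefore ask for the largest finite-time gain of SC over SA with optimal communication.

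The closest earlier results are of three kinds.

- Running-time lower bounds for SA, such as [2, 15], cover many cooling schedules but one prescribed communication matrix. Wegener's separation of SA from Metropolis sampling [17] also fixes the communication.
- Jansen and Wegener [7] showed that a time-dependent mutation rate can make an elitist evolutionary algorithm exponentially faster than every static rate. The static competitors there form a one-parameter family.
- For a fixed invariant measure, lifting [1] and systematic scanning [5] improve mixing times only polynomially. These theorems do not treat cooling, or chains that reach their target long before they mix.

We compare SC with *all* symmetric communication matrices on the graph of allowed moves, including state-dependent ones designed with knowledge of the solution.

### 1.2 Contributions of the paper

#### 1.2.1 A limit on the gain

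Let $\mathcal T_{\rm SA}$ be the expected time to solution of the best such SA algorithm, with monotone cooling and independent restarts. Let $\Lambda$ be, roughly, the logarithm of the number of states plus the largest energy range in units of temperature. Suppose that an SC algorithm has symmetric communication, that $\beta$ times its deviation from the target energy is bounded, and that it succeeds with probability at least $1/2$. Theorem 1 gives
$$\mathcal T_{\rm SA}\le \big(O(\sigma^6\Lambda^3)\,K\big)^{\sigma}.$$
This is a lower bound for SC: up to the factor displayed, its stages must have length at least $\mathcal T_{\rm SA}^{1/\sigma}$.

We also prove a bound with $K^{5\sigma}$ when the communication changes arbitrarily within each stage. For a fixed energy, we prove one with $K^{4\sigma+1}$ when it is the temperature that changes within each stage. Thus, for a fixed energy, a gain that is superpolynomial in the horizon and in $\Lambda$ needs unboundedly many changes of both temperature and communication.

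#### 1.2.2 An example that attains the limit

For every fixed $\sigma\ge2$, we construct landscapes with $\Lambda=O(\ln^2K)$ on which SC succeeds with high probability and $\mathcal T_{\rm SA}=K^{\sigma+o(1)}$ from a uniform start (Theorem 2 and Corollary 1). The states are binary words, the moves are single flips, the energy is fixed, and the cooling is exponential. The communication scheme ignores the current state and freezes one more bit at each stage. Letting $\sigma$ grow gives a separation between polynomial time and $2^{\Omega(n)}$ in dimension $n$ (Corollary 2).

The example is a stochastic pump. The idea that pumping requires varying both occupation weights and barriers comes from the no-pumping theorems [11, 13], as does the time-integrated balance used in our lower bound for SA.

### 1.3 Outline

Section 2 defines the benchmark and recalls two entropy estimates. Section 3 converts an SC algorithm into an SA algorithm. Section 4 presents the example, and Section 5 lists open questions.

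## 2 Simulated annealing with optimal communication

### 2.1 Fundamentals

We fix a finite connected graph of allowed moves on a set $\Omega$, an energy $U:\Omega\to\mathbb R$ with set of ground states $\Omega_0$, and an initial law $\nu$. A Markov matrix $q$ is *admissible* if it is symmetric and its off-diagonal entries vanish outside the edges of the graph. For an energy $W$ and $\beta\ge0$, the Metropolis matrix $P[\beta,W,q]$ is the Markov matrix with off-diagonal entries
$$q(x,y)\exp\big(-\beta(W(y)-W(x))^+\big).$$
It is affine in $q$ and reversible with respect to $\pi\propto e^{-\beta W}$. The *conductance* of an edge is
$$\pi(x)P[\beta,W,q](x,y)=q(x,y)\min\{\pi(x),\pi(y)\}.\tag{1}$$

An SA algorithm with horizon $N\ge0$ is a chain $(X_k)_{0\le k\le N}$ with initial law $\nu$ and transitions $P[\beta_k,U,\theta]$, where $\theta$ is admissible and $0\le\beta_1\le\dots\le\beta_N$. Our benchmark is
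$$\mathcal T_{\rm SA}=\inf_{\theta,\,N,\,(\beta_k)}\ \frac{N+1}{\mathbb P(X_N\in\Omega_0)}.$$
The ratio is the expected number of states generated by independent runs until one of them succeeds. By continuity, requiring $\theta$ to be irreducible does not change the infimum.

For a Markov matrix $P$ and $S\subseteq\Omega$, the *restriction* $P^S$ replaces every move that does not have both ends in $S$ by a rest. Thus $P[\beta,W,q]^S=P[\beta,W,q^S]$, and $q^S$ is admissible whenever $q$ is. If $P$ is reversible with respect to $\pi$, we write
$$\|\phi\|_S^2=\sum_{x\in S}\pi(x)\phi(x)^2,\qquad \mathcal E_S(\phi)=\sum_{\{x,y\}\subseteq S}\pi(x)P(x,y)\big(\phi(x)-\phi(y)\big)^2,$$
and we omit $S$ when it is the whole state space. We call $P$ *lazy* if $P(x,x)\ge1/2$ for all $x$.

### 2.2 Two entropy estimates

The next lemma holds however slowly the chain mixes. Its ingredients are known. Part (i) sums an inequality of Miclo [12], in the spirit of the locally stationary distributions of [10]. Part (ii) uses the classical recovery inequality for relative entropy (see [9]).

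**Lemma 1** *Let $P$ be reversible with respect to a probability $\pi\ge e^{-\Lambda}$. Given a law $\nu_0$, put $\nu_k=\nu_0P^k$ and $f_k=\nu_k/\pi$.*

(i) *If $P$ is lazy, then $\sum_{k\ge0}\mathcal E(\sqrt{f_k})\le\Lambda$.*

(ii) *For $k\ge1$ and $j\ge0$, we have $\|\nu_k-\nu_{k+2j}\|_{\rm TV}\le\sqrt{\Lambda j/(2k)}$.*

*Proof* Let $H_k=\sum\pi f_k\ln f_k\in[0,\Lambda]$. Fix $j\ge1$, put $Q=P^j$, and consider the probabilities
$$\kappa(x,y)=\pi(x)Q(x,y)f_k(x),\qquad \kappa'(x,y)=\pi(x)Q(x,y)\,Qf_k(y).$$
By reversibility, $f_{k+j}=Qf_k$ and
$$H_k-H_{k+j}=\sum\kappa\ln(\kappa/\kappa').\tag{2}$$

Relative entropy dominates $\sum(\sqrt\kappa-\sqrt{\kappa'})^2$. This sum equals
$$\sum_y\pi(y)\sum_xQ(y,x)\Big(\sqrt{f_k(x)}-\sqrt{Qf_k(y)}\Big)^2,$$
and the inner sum is at least the variance of $\sqrt{f_k}$ under $Q(y,\cdot)$. Hence (2) is at least $\langle\sqrt{f_k},(I-Q^2)\sqrt{f_k}\rangle_\pi$. If $P$ is lazy, then $I-P^2\ge I-P$ as quadratic forms. Taking $j=1$ and summing over $k$ proves (i).

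The first marginals of $\kappa$ and $\kappa'$ are $\nu_k$ and $\nu_{k+2j}$. By Pinsker's inequality, (2) is at least $2d_k^2$, where $d_k=\|\nu_k-\nu_{k+2j}\|_{\rm TV}$. Since $d_k$ is non-increasing, summing over the times $0,j,\dots,\lfloor k/j\rfloor j$ gives $2(k/j)d_k^2\le\Lambda$. □

## 3 From stochastic continuation back to annealing

### 3.1 Definition and basic idea

We consider chains with initial law $\nu$ made of $\sigma$ stages of $K$ Metropolis steps each. All communication matrices are admissible, and the inverse temperature never decreases. We distinguish three types.

- **Type (a).** Stage $i$ uses one inverse temperature $\beta_i$, one energy $U_i$ and one communication matrix $q_i$. These are the SC algorithms of [14, Sect. 3.3] with symmetric communication.
- **Type (b).** Stage $i$ uses one $\beta_i$ and one $U_i$, but the communication may change at every step.
- **Type (c).** Stage $i$ uses the energy $U$ and one matrix $q_i$, but the temperature may change at every step.

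For types (a) and (b), we write $\operatorname{osc}W=\max W-\min W$ and set
$$\omega_i=\beta_i\operatorname{osc}(U_i-U),\qquad \omega=\sum_i\omega_i,\qquad \Lambda=1+\ln|\Omega|+\max_i\beta_i\max\{\operatorname{osc}U,\operatorname{osc}U_i\}.$$

Averaging the communication matrices does not produce a good SA algorithm, because the moves of one stage can undo the work of another. Instead, we build nested sets $V_0\supseteq\dots\supseteq V_\sigma=\Omega_0$, and we keep the moves of stage $i$ only inside $V_{i-1}$. We make these moves so rare that they are unlikely to occur in later stages.

The moves of later stages are then very frequent during stage $i$, so we need a certificate of progress that survives their addition. Given $V\subseteq V'$, the certificate is a *Hardy inequality with constants* $(t,L)$:
$$t\,\|\phi\|_{V'}^2\le\|\phi\|_V^2+L\,\mathcal E_{V'}(\phi)\quad\text{for all }\phi.\tag{3}$$
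Adding reversible moves can only increase its right-hand side.

### 3.2 Hardy inequalities

In this subsection, $\pi\ge e^{-\Lambda}$ is a probability, $\Lambda\ge1$, $V\subseteq\Omega$ and $0<\delta<1$. The sharp exponent comes from the next proposition, in which $L=K$ and $t$ does not depend on $K$.

**Proposition 1** *Let $P$ be reversible with respect to $\pi$. There is a set $V'\supseteq V\cup\{P^K1_V\ge\delta\}$ for which (3) holds with $t=\delta^3/(120\Lambda)$ and $L=K$.*

*Proof* Define
$$u=\frac1{K+1}\sum_{k\ge0}\Big(\frac K{K+1}\Big)^kP^k1_V,$$
so that $0\le u\le1$ and $K(P-I)u=u-1_V$.

Suppose that $P^K1_V(x)\ge\delta$. By Lemma 1(ii), $P^{K+2j}1_V(x)\ge\delta/2$ for all integers $0\le j\le\delta^2K/(2\Lambda)$. There are at least $\delta^2K/(2\Lambda)$ such integers, and each satisfies $K+2j\le2K$. Therefore
$$u(x)\ge\frac{e^{-2}}{2K}\cdot\frac\delta2\cdot\frac{\delta^2K}{2\Lambda}\ge2t.$$
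We take $S=\{u\ge2t\}$ and $V'=V\cup S$.

Moves that leave $S$ decrease $u$. Hence, on $S$,
$$K(P^S-I)u\ge K(P-I)u\ge2t-1_V.$$
We now use the supersolution method for Hardy inequalities (see [4]) with $v=2-u\in[1,2]$. The arithmetic–geometric mean inequality gives
$$\big(\phi(x)-\phi(y)\big)^2\ge\Big(\frac{\phi(x)^2}{v(x)}-\frac{\phi(y)^2}{v(y)}\Big)\big(v(x)-v(y)\big).$$
Multiplying by the conductances and summing over the edges in $S$, we obtain
$$K\mathcal E_S(\phi)\ge\sum_S\pi\,\frac{\phi^2}{v}\,K(I-P^S)v\ge t\|\phi\|_S^2-\|\phi\|_{S\cap V}^2.$$
Since $\mathcal E_S\le\mathcal E_{V'}$ and $t\|\phi\|_{V\setminus S}^2\le\|\phi\|_{V\setminus S}^2$, this yields (3). □

When the transitions vary within a stage, we use moving level sets instead.

**Proposition 2** *Let $Q_1,\dots,Q_K$ be Markov matrices, and put $\eta=\delta/(K+1)$. There are sets $S_0,\dots,S_K$, with $S_0=\{Q_1\cdots Q_K1_V\ge\delta\}$ and $S_K=V$, whose union $V'$ has the following properties.*

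(i) *For $k<K$, we have $Q_{k+1}^{V'}\cdots Q_K^{V'}1_V\ge\eta$ on $S_k$.*

(ii) *If every $Q_k$ is reversible with respect to $\pi$, then (3) holds for the matrix $\bar Q=K^{-1}\sum_kQ_k$, with $t=\delta/(4K)$ and $L=2K^3/\delta$.*

*Proof* Put $h_k=Q_{k+1}\cdots Q_K1_V$ and $a_k=\delta-k\eta$. Define $S_k=\{h_k\ge a_k\}$ and $g_k=(h_k-a_k)^+$. Then $0\le g_k\le1$, each $g_k$ vanishes outside $V'$, and $g_K=(1-\eta)1_V$. By Jensen's inequality, on $V'$,
$$Q_k^{V'}g_k\ge Q_kg_k\ge(h_{k-1}-a_k)^+\ge g_{k-1}+\eta1_{S_{k-1}}.\tag{4}$$
Iterating (4) proves (i).

For (ii), reversibility and $0\le g_k\le1$ give
$$\sum_{V'}\pi\phi^2\,(Q_k^{V'}-I)g_k\le\sum_{\{x,y\}\subseteq V'}\pi(x)Q_k(x,y)\,\big|\phi(x)^2-\phi(y)^2\big|.$$
Multiply (4) by $\pi\phi^2$, sum over $V'$ and over $k$, and add $\eta\|\phi\|_V^2$ to both sides. The terms in $g_k$ telescope, and we get
$$\eta\|\phi\|_{V'}^2\le\|\phi\|_V^2+K\sum_{\{x,y\}\subseteq V'}\pi(x)\bar Q(x,y)\,\big|\phi(x)^2-\phi(y)^2\big|.$$
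As in the proof of Cheeger's inequality [8], the Cauchy–Schwarz inequality bounds the last term by
$$K\sqrt{2\mathcal E_{V'}(\phi)}\,\|\phi\|_{V'}\le\frac\eta2\|\phi\|_{V'}^2+\frac{K^2}\eta\mathcal E_{V'}(\phi).$$
The claim follows because $\eta\ge\delta/(2K)$. □

### 3.3 Finite-time comparison

**Theorem 1** *Consider an algorithm of type (a), (b) or (c) whose final state is in $\Omega_0$ with probability $p>0$, and put $\delta=p/(2\sigma)$. Then, respectively,*
$$\mathcal T_{\rm SA}\le\frac{4e^{2\omega}}p\Big(\frac{10^6\Lambda^3}{\delta^6}\,K\Big)^{\sigma},\tag{5a}$$
$$\mathcal T_{\rm SA}\le\frac{4e^{2\omega}}p\Big(\frac{1536\,\Lambda}{\delta^3}\,K^5\Big)^{\sigma},\tag{5b}$$
$$\mathcal T_{\rm SA}\le\frac{4\sigma K}p\Big(\frac{16\,\sigma}{\delta}\,K^4\Big)^{\sigma}.\tag{5c}$$

*Proof* **The nested sets.** Put $V_\sigma=\Omega_0$. Given $V_i$, let $V_{i-1}$ be the set $V'$ obtained from $V=V_i$ and the transitions of stage $i$. We use Proposition 1 for type (a) and Proposition 2 otherwise. If stage $i$ starts outside $V_{i-1}$, it ends in $V_i$ with probability less than $\delta$. Hence $p\le\nu(V_0)+\sigma\delta$, that is,
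$$\nu(V_0)\ge p/2.\tag{6}$$

**Types (a) and (b): the communication matrix.** Let $\bar q_i$ be the average communication matrix of stage $i$. Inequality (3) holds for $V_i\subseteq V_{i-1}$ and $P[\beta_i,U_i,\bar q_i]$, with the constants $(t,L)$ of the relevant proposition. It is homogeneous in the reversible measure. After rescaling, $e^{-\beta_iU_i}$ lies between $e^{-\beta_iU}$ and $e^{\omega_i}e^{-\beta_iU}$. By (1), inequality (3) therefore holds for $P[\beta_i,U,\bar q_i]$ with constants $(t_i,L)$, where $t_i=te^{-\omega_i}$.

Define
$$T_{\sigma+1}=1,\qquad T_i=4\lceil2L\Lambda/t_i\rceil\,T_{i+1},\qquad \varepsilon_i=\frac1{4T_{i+1}}.$$
Then $\sum_i\varepsilon_i\le1/3$ and $\rho_i:=\sum_{j<i}\varepsilon_j\le1/(3T_i)$. The SA algorithm uses the admissible matrix
$$\theta=\sum_{i=1}^\sigma\varepsilon_i\,\bar q_i^{\,V_{i-1}}+\Big(1-\sum_{i=1}^\sigma\varepsilon_i\Big)I.$$

**Types (a) and (b): one stage.** Let $\theta_i$ be obtained from $\theta$ by deleting the terms of index $j<i$ from the first sum and dividing by $1-\rho_i$. Put $P_i=P[\beta_i,U,\theta_i]$. This matrix is lazy and leaves $V_{i-1}$ invariant. Its conductances in $V_{i-1}$ are at least $\varepsilon_i$ times those of $P[\beta_i,U,\bar q_i]$.

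Run $P_i$ from any law on $V_{i-1}$. Let $\nu_k$ be the law after $k$ steps, and let $f_k$ be its density with respect to the Gibbs probability conditioned on $V_{i-1}$. Taking $\phi=\sqrt{f_k}$ in (3) gives
$$\nu_k(V_i)\ge t_i-\frac L{\varepsilon_i}\,\mathcal E\big(\sqrt{f_k}\big),$$
where $\mathcal E$ is the form of $P_i$ on $V_{i-1}$. By Lemma 1(i), the average of $\nu_k(V_i)$ over $1\le k\le T_i$ is at least $t_i-L\Lambda/(\varepsilon_iT_i)\ge t_i/2$.

Moreover, $P[\beta_i,U,\theta]\ge(1-\rho_i)P_i$ entrywise, and $(1-\rho_i)^{T_i}\ge1/2$. Thus, for every law on $V_{i-1}$, there is $k_i\le T_i$ such that $k_i$ steps of $P[\beta_i,U,\theta]$ end in $V_i$ with probability at least $t_i/4$.

**Types (a) and (b): the cooling sequence.** Choose $k_1,\dots,k_\sigma$ successively, each time applying this statement to the current law conditioned on $V_{i-1}$. Hold $\beta_i$ for $k_i$ steps. The horizon satisfies $N+1\le2T_1$, and by (6) the probability of success is at least $(p/2)\prod_i(t_i/4)$. Since $T_i\le12L\Lambda T_{i+1}/t_i$,
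$$\mathcal T_{\rm SA}\le\frac4p\prod_{i=1}^\sigma\frac{48L\Lambda}{t_i^2}.$$
Substituting the values of $t$ and $L$ gives (5a) and (5b).

**Type (c).** The layers $D_i=V_{i-1}\setminus V_i$ are disjoint. Let $\theta_0$ be the admissible matrix that agrees with $q_i$ on pairs of distinct states of $D_i$, for each $i$, and has no other moves. Put
$$\varepsilon=\frac1{2\sigma K},\qquad\theta=(1-\sigma\varepsilon)\theta_0+\varepsilon\sum_iq_i.$$

Suppose that the SA algorithm built so far puts mass $w$ on $V_{i-1}$. If it puts mass at least $w/(K+1)$ on $V_i$, we add no step. Otherwise, one of the sets $S_k\setminus V_i$ of stage $i$, with $k<K$, has mass at least $w/(K+1)$. Evolve this mass by $Q_{k+1}^{V_{i-1}},\dots,Q_K^{V_{i-1}}$. By Proposition 2(i), there is $r\le K-k$ such that a mass of at least $w\eta/(K(K+1))$ first enters $V_i$ at step $r$.

Append the temperatures of $Q_{k+1},\dots,Q_{k+r}$ to the cooling sequence. Each trajectory in question makes $r-1$ steps in $D_i$ and then enters $V_i$. Under $\theta$, it keeps a fraction at least $(1-\sigma\varepsilon)^{r-1}\varepsilon\ge\varepsilon/2$ of its probability.

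In both cases, $V_i$ now has mass at least $w\delta/(16\sigma K^4)$. The final cooling sequence is a subsequence of the original one, so it is monotone and $N+1\le2\sigma K$. Together with (6), this gives (5c). □

*Remark 1* Under the condition $\beta|U_\beta-U|\le c$, which is (27) in [14], we have $\omega\le2c\sigma$. The variations of the energy then cost only a constant factor per stage. The theorem also holds for stages of length at most $K$, since the constants in its proof are monotone in $K$.

*Remark 2* The matrix $\theta$ depends on the instance, and we do not claim that it can be computed efficiently. Theorem 1 bounds the gain over optimal tuning; it is not a tuning procedure.

## 4 An extremal landscape

### 4.1 Definition of the landscape

Let $\sigma\ge2$, $m\ge1$ and $\ell$ be integers, put $n=3\ell+\sigma+2$, and assume that
$$\ell\ge6\sigma m,\qquad 2^m\ge n^3.\tag{7}$$
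In particular, $n\ge18\sigma m$ and $m\ge6$. Put $\gamma=(1-3m/\ell)^{-1}$.

The state space is $\Omega=\{0,1\}^n$, the moves are single flips, and $\nu$ is uniform. We write a state as a concatenation $x=(y^0,y^1,s,\xi)$, where $y^0,y^1,s\in\{0,1\}^\ell$ and $\xi=(\xi_0,\dots,\xi_{\sigma+1})$. For a binary word $w$, let $|w|$ be its number of ones, and let $\lambda(w)$ be the position of its last one, with $\lambda(0)=0$. The energy is defined as follows.

- The *funnel* is $F=\{\xi=0\}\cup\{|s|\ge2\}$. On $F$, we set $U(x)=\lambda(x)$.
- For $0\le j\le\sigma+1$, let $z_j$ be the state whose only ones are $\xi_0,\dots,\xi_j$. We set $U(z_j)=jm$ for $j\le\sigma$, and $U(z_{\sigma+1})=-n$.
- For $1\le j\le\sigma-1$, the *reservoir* $R_j$ consists of the states obtained from $z_j$ by writing a word $w\in\{0,1\}^\ell$ in the block $y^{j\bmod2}$. Such a state has energy $jm+\gamma^{-j}\lambda(w)$. Note that $z_j\in R_j$.
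- All other states are *walls* and have energy $2n$.

The unique ground state is $z_{\sigma+1}$. Let $Z$ be the set of states that are not walls. We use three facts.

1. We have $|U|\le n$ on $Z$, and $\nu(\Omega\setminus F)\le(\ell+1)2^{-\ell}\le2^{-\sigma m}$.
2. The funnel is stable under erasing the last one, because the block $\xi$ comes last.
3. The only edges between distinct sets in the list $F,\{z_0\},R_1,\dots,R_{\sigma-1},\{z_\sigma\},\{z_{\sigma+1}\}$ are $\{0,z_0\}$ and the edges $\{z_{j-1},z_j\}$.

To check the last fact, note that a state of $Z\setminus F$ has $s=0$ and $\xi\ne0$. It can have a neighbor in $F$ only if $|\xi|=1$, that is, only if it is $z_0$. Two adjacent states of $Z\setminus F$ with different $\xi$ have consecutive indices and the same $(y^0,y^1)$. This common value is zero, because consecutive reservoirs use different blocks. In particular, each edge $\{z_{j-1},z_j\}$ is a bridge of the graph induced on $Z$.

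### 4.2 Specification of the continuation algorithm

Every stage uses the energy $U$. Stage $i$ has inverse temperature $\beta_i=b_i\ln2$, where $b_i=\gamma^{i-1}$. It proposes to flip each bit other than $\xi_1,\dots,\xi_{i-1}$ with probability $1/(2n)$, and otherwise rests. The stage length is
$$K=2n^{11}M,\qquad M=\big\lceil2^{m(1+6\sigma m/\ell)}\big\rceil.\tag{8}$$
By Bernoulli's inequality and (7), $1\le b_i\le1+6\sigma m/\ell\le2$. Hence $2^{b_im}\le M\le4^m$.

At the temperature of stage $i$, the reservoir $R_{i-1}$ is too cold to retain the chain, whereas $R_i$ still attracts it by its size. The chain therefore climbs one step of height $m$ and is stored in $R_i$. Freezing $\xi_i$ keeps it from falling back when $R_i$ empties in turn. With fixed communication, the way back remains open and the difficulties of the $\sigma$ steps multiply.

### 4.3 Performance of the algorithms

**Proposition 3** *From every initial state, this SC algorithm ends at $z_{\sigma+1}$ with probability at least $1-3/n$.*

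*Proof* We first study the algorithm restricted to $Z$. Put $Z_0=Z$, $Z_\sigma=\{z_{\sigma+1}\}$, and
$$Z_j=R_j\cup\dots\cup R_{\sigma-1}\cup\{z_\sigma,z_{\sigma+1}\}\qquad(1\le j<\sigma).$$
Fix a stage $i$. By Fact 3 and the freezing rule, it defines a lazy chain on $Z_{i-1}$, which is reversible with respect to
$$\pi(x)=2^{-b_i(U(x)-(i-1)m)}.$$
We bound the probability of $B=Z_{i-1}\setminus Z_i$ by the method of paths [3].

**Emptying the previous reservoir.** Let $C=F\cup\{z_0\}$ if $i=1$, and $C=R_{i-1}$ otherwise. Then $B\subseteq C\cup\{z_i\}$. Apart from $z_0$, the states of $C$ are indexed by words $w$ of length at most $n$ and have weight $2^{-\lambda(w)}$. Thus $\pi(B)\le3+n/2\le n$.

Join each state of $C$ to $z_{i-1}$ by repeatedly erasing the last one of its word, followed by the step from $0$ to $z_0$ if $i=1$. These paths have at most $n+1$ edges. An edge that erases position $k$ has conductance $2^{-k}/(2n)$. The words that use it share their first $k$ bits, so their total weight is at most
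$$2^{-k}+\sum_{k<j\le n}2^{j-k-1}2^{-j}\le n2^{-k}.$$
The same estimates hold with $k=0$ for the edge $\{0,z_0\}$. The Cauchy–Schwarz inequality gives
$$\sum_{x\in C}\pi(x)\big(\phi(x)-\phi(z_{i-1})\big)^2\le2n^2(n+1)\,\mathcal E(\phi)\le3n^3\mathcal E(\phi).$$
With $\Phi=\max\{|\phi(z_{i-1})|,|\phi(z_i)|\}$, it follows that
$$\|\phi\|_B^2\le6n^3\mathcal E(\phi)+2n\Phi^2.\tag{9}$$

**Filling the next reservoir.** For $i<\sigma$, let $Y$ consist of the $2^{\ell-1}$ states of $R_i$ with $\lambda(w)=\ell$. They have equal weights, and
$$\pi(Y)=2^{-b_im+\ell-1-\ell/\gamma}=2^{(3-b_i)m-1}\ge2^{m-1}.$$
For $i=\sigma$, let $Y=\{z_{\sigma+1}\}$, which satisfies the same lower bound.

Join $z_{i-1}$ to each $x\in Y$ through $z_i$, writing the ones of $w$ from left to right when $i<\sigma$. These paths have at most $n$ edges. An edge that writes position $k$ is used by a fraction at most $2^{1-k}$ of the paths and has conductance at least $2^{-k}/(2nM)$. The bridges used have conductance at least $1/(2nM)$. For each $x\in Y$,
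$$\Phi^2\le2\phi(x)^2+2n\sum_{\{a,a'\}\text{ on the path to }x}\big(\phi(a)-\phi(a')\big)^2.$$
Averaging over $Y$ gives $\Phi^2\le2^{2-m}\|\phi\|^2+8n^2M\,\mathcal E(\phi)$. By (7) and (9),
$$\|\phi\|_B^2\le22n^3M\,\mathcal E(\phi)+8n^{-2}\|\phi\|^2.\tag{10}$$

**The end of the stage.** Normalize $\pi$ on $Z_{i-1}$. By Fact 1, Lemma 1 applies with $4n$ in place of $\Lambda$. Let $\nu_k$ be the law after $k$ steps from any start in $Z_{i-1}$, and put $J=Mn^6$. Apply Lemma 1(ii), then (10) to the square roots of the densities, and then Lemma 1(i). For $k\ge K/2$, this gives
$$\nu_k(B)\le\sqrt{\frac{2nJ}k}+\frac1J\sum_{j=0}^{J-1}\nu_{k+2j}(B)\le\frac{\sqrt2+88+8}{n^2}\le\frac{100}{n^2}.$$
The restricted algorithm therefore fails with probability at most $100\sigma/n^2\le1/n$. This remains true if its first stage is shortened to any length of at least $K/2$.

**The walls.** From $Z$, a step of the unrestricted algorithm enters a wall with probability at most $2^{-n}$. Since $\sigma K\le n^{12}4^m\le2^{6m}$, the two algorithms can be coupled to agree except with probability $2^{6m-n}\le1/n$.

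From a wall, every proposal is accepted, and at most two flips in the block $s$ lead to $Z$. A chain started on a wall thus enters $Z$ within $K/2$ steps, except with probability at most $(1-1/(4n^2))^{\lfloor K/4\rfloor}\le1/n$. Adding the three errors completes the proof. □

**Proposition 4** *For every admissible $\theta$ and every non-decreasing sequence of $N$ inverse temperatures, SA started from the uniform law satisfies*
$$\mathbb P\big(X_k=z_{\sigma+1}\text{ for some }k\le N\big)\le3(N+1)\,2^{-\sigma m(1-\sigma m/n)}.$$

*Proof* Write the inverse temperature of step $k$ as $\alpha_k\ln2$, and put $\alpha_0=0$. Let
$$\mu_k(x)=\mathbb P\big(X_k=x,\ X_0\in F,\ X_1,\dots,X_{k-1}\in Z\big).$$
We claim that
$$\mu_k(x)\le2^{-n}\,2^{\alpha_k(n-U(x))}\quad\text{for all }x\in\Omega.\tag{11}$$
This is clear for $k=0$. If it holds at time $k-1$, then $\mu_{k-1}1_Z$ is bounded by the right-hand side of (11), because $U\le n$ on $Z$ and $\alpha_{k-1}\le\alpha_k$. That right-hand side is an invariant measure for step $k$, which proves the claim.

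By (11), $\mu_k\le2^{-n}$ on the walls. By Fact 1, the probability of starting outside $F$ or visiting a wall is therefore at most $(N+1)2^{-\sigma m}$.

**The hot steps.** Put $\alpha^*=1-\sigma m/n$, and let $k^*\le N$ be the last index with $\alpha_{k^*}\le\alpha^*$. By (11), $\mu_k(z_0)\le2^{-\sigma m}$ for $k\le k^*$. Hence, outside a further event of probability at most $N2^{-\sigma m}$, the chain stays in $F$ up to time $k^*$.

**The cold steps.** For $k\ge k^*$, let $G_k$ be the event that the chain stays in $F$ up to time $k^*$ and in $Z$ up to time $k$. Put
$$\tau_j=\sum_{k=k^*}^{N-1}\mathbb P\big(G_k\cap\{X_k=z_j\}\big).$$
Let $1\le j\le\sigma$. A path that starts in $F$ and remains in $Z$ crosses the bridge from $z_j$ to $z_{j-1}$ at most as often as it crosses it from $z_{j-1}$ to $z_j$. The downward move is always accepted. After time $k^*$, the upward move is accepted with probability at most $2^{-\alpha^*m}$. Taking expectations of the numbers of crossings gives
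$$\theta(z_j,z_{j-1})\,\tau_j\le\theta(z_{j-1},z_j)\,2^{-\alpha^*m}\,\tau_{j-1}.$$
The two entries of $\theta$ are equal. If they are positive they cancel, and if they vanish then $\tau_j=0$. In either case $\tau_j\le2^{-\alpha^*m}\tau_{j-1}$, so $\tau_\sigma\le N2^{-\alpha^*\sigma m}$.

Outside the exceptional events above, a visit to $z_{\sigma+1}$ must be preceded by a visit to $z_\sigma$ that is counted in $\tau_\sigma$. Summing the three bounds proves the proposition. □

Propositions 3 and 4 together give our second main result.

**Theorem 2** *Under (7), there is an energy on $\{0,1\}^n$ with the following properties, for single-flip moves. An algorithm of type (a), with $\omega=0$, exponential cooling and $\sigma$ stages of length (8), finds the ground state from every initial state with probability at least $1-3/n$. For the uniform initial law,*
$$\mathcal T_{\rm SA}\ge\tfrac13\,2^{\sigma m(1-\sigma m/n)}.$$

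**Corollary 1** *Fix $\sigma\ge2$. Consider sequences of instances and algorithms of type (a) with $K\to\infty$ and $\ln\Lambda+\omega+\ln(1/p)=o(\ln K)$. The largest possible value of*
$$\limsup\frac{\ln\mathcal T_{\rm SA}}{\ln K}$$
*is exactly $\sigma$.*

*Proof* The upper bound is (5a). For the lower bound, take $\ell=6(\sigma m)^2$ and let $m\to\infty$, so that (7) eventually holds. Then $n$ and $\Lambda$ are $O(m^2)$, and $2^m\le M\le2^{m+1}$. Hence $K=2^mm^{O(1)}$. Since $(\sigma m)^2\le n$, Theorem 2 gives $\mathcal T_{\rm SA}\ge2^{\sigma m}/6$. □

**Corollary 2** *For infinitely many $n$, there is an energy on $\{0,1\}^n$ whose ground state is found with probability at least $1-3/n$ in at most $n^{20}$ steps by SC with fixed energy and symmetric single-flip communication, whereas $\mathcal T_{\rm SA}\ge2^{n/21}$ for single-flip moves and the uniform initial law.*

*Proof* Take $m=\lceil4\log_2\sigma\rceil$ and $\ell=6\sigma m$. Then $18\sigma m\le n\le19\sigma m$, and (7) holds for large $\sigma$. We have $M=4^m\le4\sigma^8$, so $\sigma K\le8\sigma^9n^{11}\le n^{20}$. The exponent in Theorem 2 is at least $17n/342$, and $17/342>1/21$. □

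*Remark 3* Give each frozen bit proposal probability $1/(n^2\sigma K)$ instead of zero, and keep the last communication matrix for all $\beta\ge\beta_\sigma$. This adds at most $1/n$ to the probability of failure, and the resulting scheme satisfies assumptions (A1)–(A3) of [14]. All its matrices then have the same support, hence the same critical depth and difficulty. The gain is thus invisible to the convergence exponent.

*Remark 4* Theorem 1 needs both the symmetry assumption and some dependence on $\omega$. On the landscapes of Corollary 2, asymmetric proposals that point to the ground state reach it in $n$ steps at $\beta=0$. A single stage at $\beta=1$, whose energy is $n$ times the Hamming distance to the ground state, succeeds in $O(n\ln n)$ steps. In particular, Theorem 1 does not cover the asymmetric Newton proposals in the graph-drawing experiments of [14].

## 5 Conclusion

With symmetric communication and an energy close to its target, $\sigma$ stages of length $K$ are worth at most $K^\sigma$ steps of optimally tuned annealing, up to the factors in (5a), and this exponent is attained. Temperature-dependent communication can thus do more than spare the user a tuning step. Combined with cooling, it can be exponentially faster than every fixed symmetric choice, even one made with knowledge of the solution.

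Three questions remain. Our bounds place the exact exponents for types (b) and (c) in $[\sigma,5\sigma]$ and $[\sigma,4\sigma+1]$, respectively, and we have not determined them. We do not know whether a monotone mixture of only two symmetric matrices, of the form (65) in [14], can give a superpolynomial gain. Finally, our landscape is designed for the purpose, and it would be interesting to find the same mechanism in a standard combinatorial problem.
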